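# Exact Inferability of Non-Resonant Analytic Functions from Random Data of Fixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bounds of a measuring device do not shrink as more data are taken. This paper studies when a function $h$ on $[0,1]^d$ can nevertheless be identified exactly. The data are independent readings $(X+\varepsilon,\,h(X)+\eta)$. The point $X$ has an unknown density which is positive and analytic on the closed cube. The error $(\varepsilon,\eta)$ is independent of $X$, bounded, and of mean zero. Its distribution is otherwise unknown, and its coordinates may depend on each other in any way. We call an analytic function non-resonant if none of its first partial derivatives is a nonconstant function of period 1 in all variables.

We show that the non-resonant analytic members of any recursively enumerable set of recursive real-valued functions are identifiable in the limit with probability one, provided that the error bound of every argument is less than $1/2$. The error bound of the value is arbitrary. The constant $1/2$ is optimal even for quadratic polynomials, and the statement fails at every precision if resonant functions are admitted. The main step is a uniqueness theorem for regression with dependent errors in all variables.

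## 1 Introduction

This paper is concerned with the exact inference of a real-valued function from measurements whose precision is fixed once and for all.

Hirowatari and Arikawa [8] adapted Gold's identification in the limit [7] to numerical data in which both the argument and the value carry error bounds. They showed that every recursively enumerable set of recursive real-valued functions on a rational interval is inferable, and applied this to elementary functions. Other criteria of success were later compared in their model [9, 10]. The model requires data with arbitrarily small error bounds near every point. As its authors pointed out, no device supplies such data, and their last section raises the problem of inference when the error bounds cannot be reduced. For exact arguments and value intervals of length at least $\delta$, they stated that the target can be learned within $3\delta/2$.

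If an adversary chooses the errors, two close functions can produce the same data, and only approximation is possible. We therefore let the errors be random. We tell the machine neither their distribution nor that of the true arguments. The errors of one measurement may also depend on each other in an unknown way, as happens when one disturbance acts on several devices. The machine thus sees the graph of the target blurred by an unknown kernel. Averaging does not remove the blur, since the arguments themselves are wrong.

In statistics this is the errors-in-variables problem without side information. Reiersøl [15] treated linear functions with independent or jointly normal errors. Schennach and Hu [16] treated nonlinear functions of one variable with independent errors whose characteristic functions do not vanish. Gassiat, Le Corff and Lehéricy [6] removed the conditions on the individual error distributions, and their theory was applied to the recovery of supports in [4]. These nonlinear results rest on the independence of two blocks of errors. To our knowledge, they have had no counterpart for errors with an arbitrary joint distribution.

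We show that a bound on the size of the errors can take the place of that independence. Let the true argument have a positive analytic density on the closed unit cube, and let the error vector be independent of it, bounded, and of mean zero. Suppose that the error bound of each argument is less than $1/2$, so that each error bar is shorter than the side of the cube. Then two different non-resonant analytic functions never produce the same distribution of readings (Theorem 3). In one variable, an analytic function is resonant only if it is the sum of a linear function and a nonconstant function of period 1.

Under the same assumptions, one machine identifies all non-resonant analytic members of a given recursively enumerable set with probability one (Theorem 4). This includes the non-resonant analytic elementary functions with rational coefficients. As soon as one error bar is as long as the side of the cube, even quadratic polynomials cannot be inferred. This determines exactly the precisions at which such inference is possible (Theorem 5).

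Our proof starts from the zeros of Laplace transforms. The use of zeros to separate the factors of a convolution appears in Lane and Bates [12] and in [6]. Bianchi [3], following Kobayashi, used their asymptotics to recover convex bodies from convolutions. In our setting, the transform of a narrow error has too few zeros to account for all those of the graph. Two explanations of the same data must therefore share infinitely many zeros. This forces an identity between products of formal series attached to the vertices of the cube, and we prove that the factors of such a product can be recognized.

In Section 2, we define experiments and give examples which limit what can be inferred. In Section 3, we prove the theorem on formal series. In Section 4, we derive the uniqueness of the target. In Section 5, we construct the inference machine. In Section 6, we discuss the assumptions and the remaining questions.

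## 2 Experiments of Fixed Precision

Let $I=[0,1]^d$, and let $e_1,\dots,e_d$ be the unit vectors. Any product of nondegenerate rational closed intervals reduces to $I$ by a change of units. We use the multi-index notation $x^k$, $k!$, $|k|$ and $\partial^k$ for $k\in\mathbb N^d$. A function is *analytic* on $I$ if it extends to a real analytic function on a neighborhood of $I$.

**Definition 1** *An analytic function on $I$ is periodic if it extends to an analytic function on $\mathbb R^d$ with period 1 in each variable. An analytic function $h$ is resonant if some $\partial_i h$ is periodic and not constant.*

An analytic function $u$ is periodic iff it has the same Taylor coefficients at $0,e_1,\dots,e_d$. Indeed, take an open cube containing $I$ on which $u$ is analytic. If the coefficients agree, then $u(x+e_j)=u(x)$ whenever both points lie in that cube, and so $u$ extends periodically. No polynomial is resonant.

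**Definition 2** *An experiment is a pair $(p,\nu)$, where $p$ is a probability density which is positive and of class $C^\infty$ on the closed cube $I$, and $\nu$ is a probability distribution on $\mathbb R^d\times\mathbb R$. Its reading of a function $h$ is*
$$Z=(X+\varepsilon,\ h(X)+\eta),$$
*where $X$ has density $p$, and $(\varepsilon,\eta)$ has distribution $\nu$ and is independent of $X$.*

1. *The experiment is narrow if there is an $\alpha<1/2$ such that $|\varepsilon_j|\le\alpha$ almost surely for all $j$.*
2. *It is regular if $p$ is analytic on $I$, and $\nu$ has bounded support and mean zero.*
3. *It has precision $(\alpha_1,\dots,\alpha_d,\beta)$ if $|\varepsilon_j|\le\alpha_j$ for all $j$ and $|\eta|\le\beta$ almost surely.*

The numbers $\alpha_j$ and $\beta$ are always positive rationals. No independence, symmetry or smoothness is required of the coordinates of the error.

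**Example 1** *Let $\alpha_1\ge1/2$, $k(u)=\beta(u^2-1/3)$ and $h_\pm(x)=\pm k(x_1)$. Let $X$ and $U$ be independent and uniform on $I$ and $[0,1]$. Measure $h_\pm$ with the errors $\varepsilon=(U-1/2)e_1$ and $\eta=\mp k(U)$. Both experiments are regular and have the given precision. The readings are*
$$\bigl(X_1+U-\tfrac12,\ X_2,\dots,X_d,\ \pm(k(X_1)-k(U))\bigr).$$
*Exchanging $X_1$ and $U$ shows that they have the same distribution.*

**Example 2** *Let $d=1$, $c\in\{1,3/2\}$, $m\in\mathbb N$, $\rho=1/(m+c)$ and $h_\pm(x)=\pm\beta\cos(2\pi x/\rho)$. Let $U,V,K$ be independent, with $U,V$ uniform on $[0,c]$ and $K$ uniform on $\{0,\dots,m\}$. Put*
$$X=\rho(K+V),\qquad \varepsilon=\rho(U-c/2),\qquad \eta=\mp\beta\cos2\pi U.$$
*The errors have mean zero, and $\varepsilon$ is as small as we please for large $m$. Exchanging $U$ and $V$ shows that the readings of $h_+$ and $h_-$ have the same distribution.*

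*For $c=1$, the point $X$ is uniform and $h_\pm$ are resonant. For $c=3/2$, the functions are non-resonant and the density of $X$ is a positive step function. Thus neither non-resonance nor the regularity of the density can simply be omitted, however precise the device is.*

## 3 Products of Formal Laplace Transforms

Let $K$ be a field of characteristic zero, $x=(x_1,\dots,x_d)$ and $z=(z_1,\dots,z_d)$.

**Definition 3** *The formal Laplace transform $L:K[t][[x]]\to K[t][[z]]$ replaces each $x^k$ by $k!\,z^k$. A standard series is a series $F=e^{ta}p$ with $a,p\in K[[x]]$, $a(0)=0$ and $p(0)=1$. We call $a$ its phase.*

The transform of a standard series has constant term 1, and hence is invertible. We study the equation
$$LF_1\cdot LF_2=LF_3\cdot LF_4 \tag{1}$$
for standard series $F_r$ with phases $a_r$. By the beta integral, for any series $U$ and $V$,
$$\int_{[0,1]^d}U(\theta x)\,V(\bar\theta x)\,d\theta \tag{2}$$
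is obtained from $LU\cdot LV$ by replacing $z^k$ with $x^k/\prod_i(k_i+1)!$. Here $\bar\theta_i=1-\theta_i$, and $\theta x$ is the coordinatewise product. We begin with two integrals of this form.

**Proposition 1** *Let $m\in\mathbb N^s$ have positive entries, let $j,j'\in\mathbb N^s$ be nonzero, and let $P,Q,R$ be nonzero complex polynomials in one variable. Put $\varphi(\theta)=\theta^m+\lambda\bar\theta^m$. Then*
$$J(t)=\int_{[0,1]^s}\rho(\theta,t)\,e^{t\varphi(\theta)}\,d\theta$$
*is not identically zero in either of the following cases:*

1. *$|\lambda|\le1$, $\lambda\ne1$, and $\rho=\theta^jP(t\theta^m)-\bar\theta^jQ(t\bar\theta^m)$.*
2. *$\lambda=1$, $|m|\ge2$, and $\rho=\theta^j\bar\theta^{j'}P(t\theta^m)Q(t\bar\theta^m)-\theta^{j+j'}R(t\theta^m)$.*

**Proof.** Write $\mathbf 1=(1,\dots,1)$.

*Case 1.* Since $\theta^m+\bar\theta^m\le1$ and $\operatorname{Re}\lambda<1$, we have $\operatorname{Re}\varphi<1$ except at $\mathbf 1$. Near that point, $\varphi=1-\kappa\cdot\bar\theta+O(|\bar\theta|^2)$, where $\kappa=m$ if $|m|\ge2$ and $\kappa=1-\lambda$ if $|m|=1$. Hence $\operatorname{Re}\varphi\le1-c|\bar\theta|$ on the cube for some $c>0$.

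Substitute $\bar\theta=u/t$ and let $t\to+\infty$. The second term of $\rho$ becomes $t^{-|j|}u^jQ(t^{1-|m|}u^m)$, which tends to zero and is bounded by a polynomial in $u$. By dominated convergence, $t^{s-\deg P}e^{-t}J(t)$ tends to the leading coefficient of $P$ divided by $\prod_i\kappa_i$. This is not zero.

*Case 2.* Write $\rho=\sum_{n\le D}\rho_n(\theta)t^n$, where $D=\max(\deg P+\deg Q,\deg R)$. Since $|m|\ge2$, the maximum 1 of $\varphi$ is attained only at $0$ and $\mathbf 1$. The same substitution at these two points gives
$$t^{s-D}e^{-t}J(t)\longrightarrow \frac{\rho_D(0)+\rho_D(\mathbf 1)}{\prod_i m_i}.$$
If $\deg R=D$, then $\rho_D(0)=0$ and $\rho_D(\mathbf 1)\ne0$, and we are done.

Let $\deg R<D$. Then $\rho_D$ does not vanish at the center $\theta^*$ of the cube. Suppose that $J=0$. Expanding in $t$, we obtain
$$\sum_{n\le D}\int\rho_n(\theta)\,\psi^{(n)}(\varphi(\theta))\,d\theta=0$$
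for every polynomial $\psi$, and hence for every smooth $\psi$. Take $\psi(y)=\chi(y)e^{\mathrm i\tau y}$, where $\chi$ is smooth, has compact support in $(0,1)$, and equals 1 near $\varphi(\theta^*)=2^{1-|m|}$. Then
$$\sum_{n\le D}(\mathrm i\tau)^n\int b_n(\theta)\,e^{\mathrm i\tau\varphi(\theta)}\,d\theta=0. \tag{3}$$
The functions $b_n$ are smooth, do not depend on $\tau$, and are supported in $\{0<\varphi<1\}$. Moreover $b_D(\theta^*)\ne0$.

At an interior critical point of $\varphi$, all ratios $\theta_i/\bar\theta_i$ equal $r=\theta^m/\bar\theta^m$. Thus $r=r^{|m|}$, and the point is $\theta^*$. The Hessian there is a positive multiple of $(m_im_k-\delta_{ik}m_i)_{i,k}$. The determinant of this matrix is $\pm(|m|-1)\prod_i m_i\ne0$.

To handle the boundary, we use the vector field $V=\sum_i\theta_i\bar\theta_i(\partial_i\varphi)\partial_i$, which is tangent to every face. On a face $\theta_i=1$ we have $\varphi=\theta^m$. If $0<\varphi<1$ at a point of this face, then some $\theta_k$ lies in $(0,1)$, and $\partial_k\varphi\neq0$ there. The faces $\theta_i=0$ are symmetric. Therefore $V\varphi>0$ on $\{0<\varphi<1\}\setminus\{\theta^*\}$.

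Repeated integration by parts along $V$ produces no boundary terms. It shows that amplitudes supported away from $\theta^*$ contribute $O(\tau^{-N})$ for every $N$. By the method of stationary phase [11, Theorem 7.7.5], the modulus of the left side of (3) is asymptotic to a positive multiple of $\tau^{D-s/2}$ as $\tau\to+\infty$. This is a contradiction. □

We say that a series is *free of* a variable if that variable does not occur in it.

**Proposition 2** *Let standard series satisfy (1), and suppose that their phases are not all equal to one linear form, possibly zero. Then $LF_1/LF_3$ or $LF_1/LF_4$ is free of some $z_i$.*

**Proof.** The coefficients generate a countable field, which embeds in $\mathbb C$. So let $K=\mathbb C$. By (1), the conclusion is unchanged if we exchange $F_1$ with $F_2$, or $F_3$ with $F_4$.

The series $L(e^{tcx_i}F)$ is obtained from $LF$ by substituting $z_i/(1-tcz_i)$ for $z_i$ and dividing by $1-tcz_i$. Hence adding one linear form to all four phases affects neither (1) nor the conclusion. Subtract the linear part of $a_1$. Now some phase is nonzero, and no $x_i$ has the same nonzero coefficient in all four phases.

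*Weights.* Choose positive reals $\omega_1,\dots,\omega_d$ which are linearly independent over $\mathbb Q$. Among the monomials occurring in the phases, let $x^m$ have the least $\omega\cdot m$. Let $\lambda_r$ be its coefficient in $a_r$, and put $S=\{i\mid m_i>0\}$. Give $t^nx^k$ and $t^nz^k$ the weight $\omega\cdot(k-nm)$.

Let $\mathcal B$ be the set of series whose monomials all have positive weight, with only finitely many below any given weight. It is closed under sums and products, and $1+\mathcal B$ is a multiplicative group containing $\exp\mathcal B$. Thus
$$F_r\in e^{\lambda_rtx^m}(1+\mathcal B).$$
Every nonzero series below has a part of least weight, which we call its *initial form*. Taking initial forms commutes with products and with $L$.

The initial forms in (1) give $E(\lambda_1y)E(\lambda_2y)=E(\lambda_3y)E(\lambda_4y)$, where $y=tz^m$ and $E(y)=\sum_n (nm)!\,y^n/n!$. In
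$$\log E(y)=m!\,y+\tfrac12\bigl((2m)!-(m!)^2\bigr)y^2+\cdots,$$
both displayed coefficients are nonzero. So the pairs $(\lambda_1,\lambda_2)$ and $(\lambda_3,\lambda_4)$ have the same sum and the same sum of squares, and agree up to order. After exchanging series and rescaling $t$, we may assume that
$$\lambda_1=\lambda_3=1,\qquad \lambda_2=\lambda_4=\lambda,\qquad |\lambda|\le1.$$
If $\lambda=1$, then $|m|\ge2$ by our choice of the linear form.

*Normalization.* Define $\hat F_r$ by
$$L\hat F_r=LF_r\big/\bigl(LF_r|_{z_S=0}\bigr),$$
where $z_S=0$ means that $z_i=0$ for all $i\in S$. The series $\hat F_r$ again satisfy (1). It suffices to prove that $\hat F_1=\hat F_3$ or $\hat F_1=\hat F_4$, for then the corresponding quotient is free of $z_i$ for all $i\in S$.

The denominator belongs to $1+\mathcal B$ and involves only $t$ and the $z_i$ with $i\notin S$. Multiplying a transform by such a $z_i$ amounts to integrating the series from $0$ to $x_i$, which commutes with multiplication by $e^{\lambda_rtx^m}$. Hence $\hat F_r=e^{\lambda_rtx^m}(1+B_r)$ with $B_r\in\mathcal B$. Furthermore $B_r$ vanishes at $x_S=0$, since $L\hat F_r|_{z_S=0}=1$.

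Monomials of equal weight have the same $k-nm$. Therefore the initial form of any nonzero linear combination of the $B_r$ has the shape
$$t^lx^jP(tx^m),\qquad P\text{ a polynomial},\quad P(0)\ne0,\quad j_S\ne0. \tag{4}$$

*The case $\lambda\ne1$.* Suppose that $\hat F_1\ne\hat F_3$. Equation (1) gives
$$L(\hat F_1-\hat F_3)\cdot L\hat F_2=L\hat F_3\cdot L(\hat F_4-\hat F_2).$$
Both differences are nonzero. Take initial forms and compare the lowest powers of $t$. We find that the initial forms of the differences are $t^lx^jP(tx^m)e^{tx^m}$ and $t^lx^jQ(tx^m)e^{\lambda tx^m}$, as in (4), with the same $l$ and $j$.

All four initial forms are entire functions, so we may apply (2) and put $x=\mathbf 1$. Integration over the coordinates outside $S$ gives only positive constant factors. After division by $t^l$, we obtain an identity $J=0$ which is excluded by Case 1 of Proposition 1.

*The case $\lambda=1$.* Suppose that $\hat F_1$ differs from both $\hat F_3$ and $\hat F_4$. Equation (1) gives
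$$L(\hat F_1-\hat F_3)\cdot L(\hat F_1-\hat F_4)=L(\hat F_1+\hat F_2-\hat F_3-\hat F_4)\cdot L\hat F_1.$$
The three combinations are nonzero. By (4) and the same comparison, their initial forms are $e^{tx^m}$ times
$$t^lx^jP(tx^m),\qquad t^{l'}x^{j'}Q(tx^m),\qquad t^{l+l'}x^{j+j'}R(tx^m),$$
with $j_S\neq0$ and $j'_S\ne0$. Applying (2) as before, we obtain an identity excluded by Case 2 of Proposition 1. □

**Theorem 1** *Let standard series over a field of characteristic zero satisfy (1). Then, for every $i$, the following hold:*

1. *The pairs $(\partial_ia_1,\partial_ia_2)$ and $(\partial_ia_3,\partial_ia_4)$ agree up to order.*
2. *If $r\in\{3,4\}$ and $\partial_ia_1\ne\partial_ia_r$, then $LF_1/LF_{7-r}$ is free of $z_i$.*

**Proof.** We use induction on $d$, for all fields at once. There is nothing to prove if $d=0$ or if all phases are equal. Otherwise, by Proposition 2 and a renumbering, we may assume that
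$$W=LF_1/LF_3=LF_4/LF_2$$
is free of $z_1$. Let $L'$ be the transform in $x'=(x_2,\dots,x_d)$ alone. Undoing the transform in the first variable gives
$$L'F_1=W\cdot L'F_3,\qquad L'F_4=W\cdot L'F_2.$$
Putting $z'=0$, we obtain $F_1(x_1,0)=F_3(x_1,0)$ and $F_4(x_1,0)=F_2(x_1,0)$.

Take new indeterminates $u$ and $v$, and define
$$G_r=\frac{F_r(u,x')}{F_r(u,0)}\quad(r=1,3),\qquad G_r=\frac{F_r(v,x')}{F_r(v,0)}\quad(r=2,4).$$
These are standard series in $x'$ over the field of fractions of $K[[u,v]]$. They satisfy $L'G_1/L'G_3=W=L'G_4/L'G_2$, so the inductive hypothesis applies. For $i\ge2$, the pairs
$$\bigl(\partial_ia_1(u,x'),\ \partial_ia_2(v,x')\bigr),\qquad \bigl(\partial_ia_3(u,x'),\ \partial_ia_4(v,x')\bigr)$$
therefore agree up to order. Putting $u=v=x_1$ proves the first assertion for $i\ge2$.

Comparing the sums of these pairs gives
$$\partial_i(a_1-a_3)(u,x')=\partial_i(a_4-a_2)(v,x'),$$
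so both sides are free of $u$ and $v$. Since $a_1-a_3$ and $a_4-a_2$ vanish at $x'=0$, they are free of $x_1$. This proves the first assertion for $i=1$. The second also holds for $i=1$, because $\partial_1a_1=\partial_1a_3$ and $W$ is free of $z_1$.

It remains to prove the second assertion for $i\ge2$. An inequality $\partial_ia_1\ne\partial_ia_r$ passes to the phases of $G_1$ and $G_r$. If $r=4$, the inductive hypothesis says that $W$ is free of $z_i$, as required. If $r=3$, it says that $L'G_1/L'G_4$ is free of $z_i$. Then $A=L'F_1(u,\cdot)$ and $B=L'F_4(v,\cdot)$ satisfy
$$B\,\partial A/\partial z_i=A\,\partial B/\partial z_i.$$
Replacing each $u^kv^l$ by $k!\,l!\,z_1^{k+l}$ gives the same relation between $LF_1$ and $LF_4$. Hence their quotient is free of $z_i$. □

## 4 Uniqueness of the Target Function

Throughout this section we make the following assumption:

> **(A)** The functions $h$ and $g$ are analytic on $I$. The reading of $h$ in a narrow experiment $(p,\nu)$ has the same distribution as the reading of $g$ in an experiment $(q,\tilde\nu)$.

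For a vertex $v$ of $I$, let $F_{h,v}$ be the Taylor series at $x=0$ of
$$e^{t(h(v+x)-h(v))}\,p(v+x)/p(v).$$
Define $F_{g,v}$ in the same way from $g$ and $q$. These are standard series over $\mathbb R$.

**Proposition 3** *Assume (A). Then, for every $j$, we have $h(0)-g(0)=h(e_j)-g(e_j)$ and*
$$LF_{h,0}\cdot LF_{g,e_j}=LF_{g,0}\cdot LF_{h,e_j}.$$

**Proof.** We may take $j=1$. Write $x=(x_1,x')$ and $\varepsilon=(\varepsilon_1,\varepsilon')$. For $(\xi,t)\in\mathbb C^{d-1}\times\mathbb C$, put
$$f(u)=\int_{[0,1]^{d-1}}e^{-\xi\cdot x'+th(u,x')}p(u,x')\,dx',\qquad \Phi(s)=\int_0^1e^{-su}f(u)\,du.$$
For $d=1$ there is no integration over $x'$. For purely imaginary $(\xi,t)$, put
$$N(s)=\mathbb E\,e^{-s\varepsilon_1-\xi\cdot\varepsilon'+t\eta}.$$
This is an entire function with $|N(s)|\le e^{\alpha|\operatorname{Re}s|}$, where $\alpha<1/2$. Define $\tilde f$, $\tilde\Phi$ and $\tilde N$ from $g$, $q$ and $\tilde\nu$. The first coordinate of the reading is bounded, so $\tilde N$ is also entire. By (A),
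$$\Phi N=\tilde\Phi\tilde N. \tag{5}$$
Fix a purely imaginary $(\xi,t)$ so close to zero that $N(0)$, $\tilde f(0)$ and $\tilde f(1)$ are nonzero.

For every $M\ge1$, integration by parts gives, as $|s|\to\infty$ with $\operatorname{Re}s$ bounded,
$$\Phi(s)=A_0(s)-e^{-s}A_1(s)+O(|s|^{-M-1}),\qquad A_u(s)=\sum_{k<M}\frac{f^{(k)}(u)}{s^{k+1}}. \tag{6}$$
The same holds with tildes. In particular, $s\tilde\Phi(s)=\tilde f(0)-e^{-s}\tilde f(1)+O(1/|s|)$. Choose $s_*$ with $e^{-s_*}=\tilde f(0)/\tilde f(1)$. By Hurwitz's theorem, $\tilde\Phi$ has zeros
$$s_n=s_*+2\pi\mathrm i n+o(1)\qquad(n\to\pm\infty).$$

Suppose that all but finitely many $s_n$ were zeros of $N$. Then $N$ would have at least $r/\pi-O(1)$ zeros in $|s|\le r$. Jensen's formula would give
$$\frac R\pi-O(\log R)\le\frac1{2\pi}\int_0^{2\pi}\log|N(Re^{\mathrm i\vartheta})|\,d\vartheta\le\frac{2\alpha R}{\pi},$$
contrary to $2\alpha<1$. By (5), infinitely many $s_n$ are therefore common zeros of $\Phi$ and $\tilde\Phi$.

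At these zeros, (6) gives $A_0\tilde A_1-\tilde A_0A_1=O(|s|^{-M-2})$. The left side is a polynomial in $1/s$, so its coefficients of degree less than $M+2$ vanish. As $M$ is arbitrary, for every $n$ we have
$$\sum_{k+l=n}f^{(k)}(0)\tilde f^{(l)}(1)=\sum_{k+l=n}\tilde f^{(k)}(0)f^{(l)}(1). \tag{7}$$
Both sides are entire in $(\xi,t)$ and agree for all small purely imaginary values. Thus (7) holds for all $(\xi,t)$.

Now fix $t$ and positive numbers $z_2,\dots,z_d$. Put $\xi_i=1/(\delta z_i)$ and let $\delta\to0^+$. For $u\in\{0,1\}$, Taylor's formula at $x'=0$ gives the asymptotic expansion
$$\xi_2\cdots\xi_d\,f^{(k)}(u)\sim\sum_{k'\in\mathbb N^{d-1}}\partial^{(k,k')}(e^{th}p)(u,0)\,(\delta z')^{k'}.$$
The same holds for $\tilde f$. Insert these expansions in (7) and compare powers of $\delta$. The coefficients are polynomials in $z'$, and agree for all positive $z'$. Since
$$\sum_k\partial^k(e^{th}p)(v)\,z^k=p(v)e^{th(v)}LF_{h,v},$$
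multiplying by $z_1^n$ and summing over $n$ gives the formal identity
$$p(0)q(e_1)e^{t(h(0)+g(e_1))}\,LF_{h,0}\,LF_{g,e_1}=q(0)p(e_1)e^{t(g(0)+h(e_1))}\,LF_{g,0}\,LF_{h,e_1}$$
for every $t$. Its constant term gives the first assertion. Dividing by that term gives the second. □

**Theorem 2** *Assume (A). Then $h-g$ is periodic, and $\partial_ih=\partial_ig$ for every $i$ such that $\partial_ih$ is not periodic.*

*In particular, if no $\partial_ih$ is periodic, then $h-g$ is constant. If in addition both experiments are regular, then $h=g$, $p=q$ and $\nu=\tilde\nu$.*

**Proof.** By Proposition 3, for every $j$ we can apply Theorem 1 to
$$F_1=F_{h,0},\qquad F_2=F_{g,e_j},\qquad F_3=F_{g,0},\qquad F_4=F_{h,e_j}.$$
Its first assertion implies $a_1-a_3=a_4-a_2$. Together with the equality of values in Proposition 3, this shows that $h-g$ has the same Taylor coefficients at $0$ and $e_j$. Hence $h-g$ is periodic.

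If $\partial_ih$ is not periodic, then $\partial_ia_1\ne\partial_ia_4$ for some choice of $j$. Thus $\partial_ia_1=\partial_ia_3$, and $\partial_ih=\partial_ig$ by analyticity. Moreover $LF_{h,0}/LF_{g,0}$ is free of $z_i$.

If this happens for every $i$, then $h-g$ is constant and $F_{h,0}=F_{g,0}$. Putting $t=0$, we see that the Taylor series of $p$ and $q$ at $0$ are proportional. For regular experiments this gives $p=q$. The mean of the last coordinate of the reading then gives $\int hp=\int gp$, so $h=g$.

Finally, the characteristic function of $(X,h(X))$ is analytic, and hence nonzero on a dense set. Dividing by it shows that $\nu=\tilde\nu$. □

Constant functions are periodic, so the last part of Theorem 2 does not cover, for example, linear targets. The next theorem includes them.

**Theorem 3** *Assume (A). If $h$ and $g$ are non-resonant and both experiments are regular, then $h=g$.*

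**Proof.** Suppose that $\partial_ih$ is periodic. Since $h-g$ is periodic, so is $\partial_ig$, and both derivatives are constant by non-resonance. A constant derivative of the periodic function $h-g$ must be zero. Together with Theorem 2, this shows that $\partial_ih=\partial_ig$ for all $i$. Thus $g=h+\kappa$ for a constant $\kappa$.

Let $S$ be the set of $i$ for which $\partial_ih$ is not constant. Then $h(x)=h_0(x_S)+\ell(x)$, where $\ell$ is a linear form in the other variables. Apply the map $(x,y)\mapsto(x_S,\,y-\ell(x))$ to both readings. The first becomes
$$\bigl(X_S+\varepsilon_S,\ h_0(X_S)+\eta-\ell(\varepsilon)\bigr).$$
If $S$ is empty, comparing means gives $\kappa=0$. Otherwise we have equally distributed readings of $h_0$ and $h_0+\kappa$ in regular experiments on $[0,1]^S$, the first of which is narrow. No first partial derivative of $h_0$ is periodic. Hence $\kappa=0$ by Theorem 2. □

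## 5 Exact Inductive Inference

Let $\mathcal T=\{h_1,h_2,\dots\}$ be a recursively enumerable set of recursive real-valued functions on $I$, and let $\Psi(c)$ be the algorithm for $h_c$ given by the enumeration. We use only the following property. From $c$ and $n$, one can compute a polynomial $h_{c,n}$ with rational coefficients such that $|h_c-h_{c,n}|\le1/n$ on $I$. For one variable this follows from [8, Proposition 2]. For several variables we take it as the definition, in agreement with the usual one [14].

We write $\mathcal T^{\circ}$ for the set of non-resonant analytic members of $\mathcal T$. The other members need not be analytic, and membership in $\mathcal T^\circ$ need not be decidable.

**Definition 4** *Let $Z_1,Z_2,\dots$ be independent readings of $h$ in one experiment. A record of them is a sequence of rational points $w_n$ with $\|w_n-Z_n\|\le2^{-n}$. An inductive inference machine (IIM) exactly infers $h$ in the experiment if, with probability one, its guesses on every record converge to one algorithm that computes $h$ on $I$.*

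*A set of functions is exactly inferable at a given precision if one IIM exactly infers each of its members in every regular experiment of that precision.*

The rounding serves only to make each input finite. The distribution of the measurement errors is the same for all $n$.

Our machine uses identification by enumeration [7], with a statistical test of shrinking tolerance for each member of a countable family of compact hypotheses. Tests of this kind are known from Angluin [1] and Dembo and Peres [5]. Theorem 3 is what makes the surviving hypothesis correct.

**Theorem 4** *For every recursively enumerable set $\mathcal T$ of recursive real-valued functions on $I$, there is an IIM which exactly infers every $h\in\mathcal T^\circ$ in every narrow regular experiment.*

**Proof.** Put $r_n=\lfloor\sqrt{\log_2n}\rfloor$. For positive integers $c,b,n$, let $test(c,b,n)$ be the following statement. There are real polynomials $H$ and $P$ of degree at most $n$ in each variable, and a probability distribution $\mu$ of mean zero on the finite grid $(n^{-1}\mathbb Z\cap[-b,b])^{d+1}$, such that:

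1. $P\ge1/b$ and $|\partial^kH|,|\partial^kP|\le b^{|k|+1}k!$ on $I$ for all $k$.
2. $|H-h_{c,n}|\le n^{-1/4}$ on $I$.
3. For each $i$, either $\partial_iH$ is constant, or $|\partial^k\partial_iH(e_j)-\partial^k\partial_iH(0)|\ge1/b$ for some $j$ and some $|k|\le b$.
4. Each moment of order at most $r_n$ of the reading of $H$ in the experiment $(P/\int_IP,\ \mu)$ is within $n^{-1/4}$ of the corresponding empirical moment of $w_1,\dots,w_n$.

Only finitely many derivatives are nonzero. The moments of the reading are rational functions of the coefficients of $H$ and $P$ and the masses of $\mu$. Thus the test is a first-order sentence about the ordered field of reals, and is decidable by Tarski's theorem [17]. Fix an effective list of all pairs $(c,b)$, and consider the following machine:

```
IIM: M
begin
  n := 1;
  repeat
    read w_n;
    let (c, b) be the first pair such that
      test(c, b, k) holds for all k with b ≤ k ≤ n;
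    output Ψ(c);
    n := n + 1
  forever
end.
```

The search terminates, because every pair with $b>n$ qualifies. Say that $(c,b)$ *survives* if $test(c,b,n)$ holds for all $n\ge b$. If some pair survives, the machine converges to $\Psi(c)$ for the first such pair.

Let $h\in\mathcal T^\circ$ be read in a narrow regular experiment $(p,\nu)$. On any fixed bounded cube, the monomials of degree at most $r_n$ have bounds and Lipschitz constants $n^{o(1)}$. Their number is also $n^{o(1)}$. By Hoeffding's inequality, the probability that one of these empirical moments of $Z_1,\dots,Z_n$ deviates from its expectation by more than $n^{-1/3}$ is at most $\exp(-n^{1/3-o(1)})$. Passing to a record changes the moments by at most $n^{-1+o(1)}$.

By the Borel–Cantelli lemma, the following event has probability one: for all large $n$ and every record, the empirical moments of order at most $r_n$ are within $2n^{-1/3}$ of the true moments. We work on this event.

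First we show that some pair survives. Let $h=h_c$. Take for $H$ and $P$ the Bernstein polynomials $B_nh$ and $B_np$, of degree at most $n$ in each variable. For a smooth function $u$, these have the following standard properties (see [13]):

- $\min B_nu\ge\min u$, and $\|B_nu-u\|_\infty=O(n^{-1/2})$.
- $\|\partial^kB_nu\|_\infty\le\|\partial^ku\|_\infty$, and $\partial^kB_nu\to\partial^ku$ uniformly.
- If $\partial_iu$ is constant, then so is $\partial_iB_nu$.

Since $h$ and $p$ are analytic, $p$ is positive, and $h$ is non-resonant, Conditions 1–3 hold for some $b$ and all large $n$. Increase $b$ so that $\nu$ is supported in $[-b,b]^{d+1}$. Obtain $\mu$ by rounding each coordinate of the error at random to an adjacent grid value, in such a way that its mean is preserved. These replacements change the moments of order at most $r_n$ by at most $n^{-1/2+o(1)}$.

Hence $test(c,b,n)$ holds for all $n$ from some $n_0$ on. Increasing $b$ only weakens the test, so $(c,\max(b,n_0))$ survives.

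Now let $(c,b)$ be any surviving pair, with witnesses $H_n,P_n,\mu_n$. By Condition 1 and the Arzelà–Ascoli theorem, there is a subsequence along which $H_n\to g$ and $P_n\to q$ uniformly with all derivatives, and $\mu_n\to\tilde\nu$ weakly. The limits inherit the bounds of Condition 1, so $g$ and $q$ are analytic on $I$. Thus $(q/\int_Iq,\ \tilde\nu)$ is a regular experiment.

Condition 2 gives $g=h_c$. Along a further subsequence, Condition 3 holds with fixed alternatives and fixed $j$ and $k$, so $g$ is non-resonant. By Condition 4, the reading of $g$ has the same moments as the reading of $h$. Both readings are bounded, and therefore they have the same distribution. By Theorem 3, $h_c=h$. □

The machine is not told the error bounds. We can now determine all the precisions at which exact inference is possible.

**Theorem 5** *For a precision $(\alpha_1,\dots,\alpha_d,\beta)$, the following are equivalent:*

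1. *$\alpha_j<1/2$ for every $j$.*
2. *For every recursively enumerable set $\mathcal T$ of recursive real-valued functions on $I$, the set $\mathcal T^\circ$ is exactly inferable at this precision.*
3. *The set of elementary functions with rational coefficients which are analytic and non-resonant on $I$ is exactly inferable at this precision.*
4. *The set of polynomials of degree at most two with rational coefficients is exactly inferable at this precision.*

Here an elementary function is given by an expression, defined throughout $I$, in the variables, rational constants, the arithmetic operations, $\exp$, $\log$, $\sin$, $\arctan$, $\arcsin$ and the square root.

**Proof.** Theorem 4 shows that 1 implies 2.

To derive 3 from 2, we follow [8, Section 5] and extend the square root and $\arcsin$ continuously to $\mathbb R$ by constants. An expression is then defined throughout $I$ iff, from the inside out, every denominator has positive minimum modulus on $I$ and every argument of $\log$ has a positive minimum on $I$. These conditions are semidecidable. Hence the elementary functions belong to one recursively enumerable set of recursive real-valued functions on $I$.

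Polynomials are non-resonant, so 3 implies 4.

Finally, suppose that some $\alpha_j\ge1/2$. Example 1 gives two different quadratic polynomials with equally distributed readings. Under a fixed rule of rounding their records are equally distributed too. No machine converges with probability one to the first polynomial and also to the second. Hence 4 implies 1. □

## 6 Concluding Remarks

For non-resonant analytic targets and regular experiments, the vanishing error bounds of [8] can be replaced by any fixed bounds below the threshold of Theorem 5. The result of the inference is still one algorithm for the target itself. This differs from the approximate conclusion in the last section of [8], and from learning within a prescribed distance as studied by Apsītis, Freivalds and Smith [2]. Example 2 shows that it cannot be extended to all members of all recursively enumerable sets.

The enumeration is needed only to name the target. Omit $c$ and Condition 2 from the test, and let the machine output a witness $H$ for the current $b$ whenever $b\le n$. The proof of Theorem 4 shows that these polynomials converge uniformly to $h$ with probability one. This holds for every non-resonant analytic $h$, recursive or not, in every narrow regular experiment.

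The identification theorems in [4, 6, 16] admit much less regular functions and distributions of $X$ than ours, and they admit unbounded errors in the arguments. Our results do not contain them. On the other hand, Theorem 2 needs no independence among the errors. Apart from its last sentence, it also needs only a positive $C^\infty$ density, and imposes no condition on the distribution of $\eta$ or on the means of the errors.

Several questions remain. We have assumed that the cube is known, and we give no bound on the number of readings needed. For a resonant target, Theorem 2 determines the function up to a periodic summand, but it does not decide for each individual target and precision whether this ambiguity occurs. Finally, the proofs in Section 4 give the same relations between Taylor series at the vertices when $h$ and $g$ are only $C^\infty$. We do not know whether such a function of one variable is determined throughout the interval when its derivative has different Taylor series at the two end points.
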